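# Characterizing the normal and Rasch models via Gaussian symmetry of multi-way tables and their margins

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian symmetry (GS) model expresses an ordinal multi-way table as a symmetric table multiplied by the exponential of a quadratic function of the scores. It is usually justified by an underlying normal distribution. This study asks the converse question: which populations satisfy the model regardless of which occasions are recorded? We prove a de Finetti-type theorem. Under a non-degeneracy condition, an infinite sequence of continuous variables satisfies the GS model in all margins if and only if it is a Gaussian process or a Rasch-type mixture of independent variables. These are also the only such populations for which the misfit of the model vanishes as the categories are refined. For a fixed number of categories, we prove a finite counterpart that needs only positive cell probabilities. If a table with sufficiently many variables retains the model after any three or fewer variables are deleted, then either its interaction parameters are all equal, or its symmetric factor reduces to a product on all cells that contain every category. Finally, for stationary absolutely regular sequences with positive continuous densities, we show that the Kullback–Leibler divergence is the only $f$-divergence that can describe asymmetry in all margins.

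## 1 Introduction

When an ordinal response is recorded on several occasions, the simplest hypothesis is that the occasions are exchangeable. This hypothesis of complete symmetry rarely fits, and it is commonly relaxed by multiplying a symmetric table by a parametric factor. Quasi-symmetry (Caussinus, 1965; Bhapkar and Darroch, 1990) is the classical example.

Two arguments have been offered for such models. The first is an underlying normal distribution. Agresti (1983) derived the linear diagonals-parameter symmetry (LS) model from the form of the bivariate normal density. Tomizawa (1991) allowed unequal variances in the extended LS (ELS) model, and Yamamoto et al. (2007) allowed unequal correlations. Okahara and Tahata (2024) named the last model *Gaussian symmetry*. They embedded it in a family GS$[f]$ indexed by $f$-divergences, and their simulations with trivariate normal data suggested that the choice of $f$ matters little. The second argument is a latent trait: averaging a Rasch model over subjects yields quasi-symmetry (Tjur, 1982; Agresti, 1993).

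Both arguments show that a particular population leads to the model, and neither says which populations the model describes. One table cannot settle this, because the symmetric factor is arbitrary. However, both arguments remain valid when an occasion is omitted. Any account of the population that does not depend on the survey schedule must share this property, which we call *reproducibility*.

In this study, we show that for regular continuous populations the two classical arguments are the only ones (Theorem 1). This gives a converse to Agresti's derivation (Corollary 1). We then show that, in a reproducible table with many variables, unequal interactions are incompatible with a general symmetric factor (Theorem 2). Finally, we show that reproducibility singles out the Kullback–Leibler (KL) divergence (Theorem 3).

The closest earlier results are the de Finetti theorems for weighted exchangeable sequences of Lauritzen (1988) and Barber et al. (2024). There the weight is a product of fixed univariate functions, so the variables do not interact. Georgii (1979) treated canonical Gibbs measures for a prescribed interaction. Here the interactions are unknown and may change from one margin to another, and a Gaussian alternative emerges as a result. Failure of closure under marginalization was studied by Cox and Wermuth (1994) for quadratic exponential models, and by Shalizi and Rinaldo (2013) for exponential families with a common parameter. Newman (2026) and Zheng and Zhou (2026) deduce that an exchangeable sequence is Gaussian from the normality of a finite margin. We assume neither exchangeability nor any normal margin. Our proof of Theorem 1 borrows the device of attaching an exchangeable limit to a sequence, familiar from Aldous (1977).

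Section 2 defines the models. Sections 3 and 4 treat continuous populations and finite tables, respectively. Section 5 examines the choice of divergence, Section 6 gives examples that delimit the theorems, and Section 7 concludes. The longer proofs are in Appendix B.

## 2 Preliminaries

### 2.1 Notation

Let $V=\{1,\dots,T\}$. We identify the $r\ge2$ categories with their known scores $\mathcal U=\{u_1<\dots<u_r\}$. A *table* is a positive probability function $\pi$ on $\mathcal U^V$, and $\pi_A$ is its margin on $A\subset V$. The average of $\pi$ over all permutations of the coordinates is denoted by $\pi^S$.

A *panel* is an infinite sequence $X=(X_1,X_2,\dots)$ of real random variables. Its margins are the laws $P_A$ of $X_A=(X_t)_{t\in A}$ for finite sets $A$.

A *quadratic* is a polynomial of degree at most two, written up to a constant as
$$Q(x)=\sum_t h_t(x_t)+\sum_{s<t}\beta_{st}x_sx_t,\qquad h_t(y)=\alpha_ty+\beta_{tt}y^2,\quad \beta_{ts}=\beta_{st}.$$
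We call $\beta_{st}$, $s\ne t$, the *interactions*.

### 2.2 Asymmetry Models

Let $f$ be twice differentiable and strictly convex, with $f(1)=f'(1)=0$ and $f''(1)=1$, and put $F=f'$. The GS$[f]$ model of Okahara and Tahata (2024) is
$$F\bigl(\pi(x)/\pi^S(x)\bigr)=Q(x)+\gamma(x),\tag{1}$$
where $Q$ is a quadratic and $\gamma$ is symmetric. We use the same definition for positive densities. The power divergences $f_\lambda$ have $F(z)=(z^\lambda-1)/\lambda$, and they include the Pearson ($\lambda=1$) and Hellinger ($\lambda=-1/2$) cases.

The KL divergence has $F=\log$ and gives the GS model. This model makes sense for any law $P$ on $\mathbb R^d$:
$$e^{-Q(x)}P(dx)\ \text{ is invariant under permutations of the coordinates.}\tag{2}$$
A symmetric quadratic can be added to $Q$ without affecting (2). The ELS model is the case of equal interactions, which can then be taken to be zero. Every margin of an ELS table satisfies the ELS model.

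**Definition 1.** A model is *reproducible* for a table or panel if every margin satisfies it. The parameters of different margins need not be related.

**Definition 2.** A panel is a *Rasch panel* if there are constants $\alpha_t,\beta_{tt}$ and a random probability measure $\Lambda$ such that, given $\Lambda$, the $X_t$ are independent with
$$\Pr(X_t\in dy\mid\Lambda)\propto e^{\alpha_ty+\beta_{tt}y^2}\Lambda(dy).\tag{3}$$

Here $\Lambda$ describes the subject, and $(\alpha_t,\beta_{tt})$ describes the occasion. For binary responses, (3) is the usual Rasch model.

## 3 Latent Distributions with Gaussian Symmetry

This section characterizes the continuous populations for which the GS model is reproducible. We first exclude panels that degenerate as time passes.

**Definition 3.** A panel with values in an open interval $I\subset\mathbb R$ is *regular* if the following conditions hold.

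- (R1) The variables $X_t$ are bounded in probability.
- (R2) For each $d$ and each non-empty open set $O\subset I^d$, we have $\inf_{|A|=d}\Pr(X_A\in O)>0$.
- (R3) $\Pr(X_1=X_2)=0$.

No densities, moments or stationarity are required. For example, a Gaussian panel is regular if its means and variances are bounded and the eigenvalues of its covariance matrices are bounded away from zero.

**Theorem 1.** *The GS model is reproducible for a regular panel if and only if the panel is a Gaussian process or a Rasch panel.*

The proof is given in Appendix B. Rasch panels satisfy the ELS model. Hence a single margin with unequal interactions forces the entire process to be Gaussian, although the symmetric factor of each margin was left unrestricted.

Theorem 1 also identifies the populations whose grouped tables the model describes.

**Corollary 1.** *Let $X$ be regular with $I=\mathbb R$. Round each $X_t$ to the nearest point of $\{j/n:j\in\mathbb Z,\ |j|\le n^2\}$, and use these points as scores. Let $\Delta_n(A)$ be the total variation distance between the resulting table on $A$ and the GS model. Then $\Delta_n(A)\to0$ for every finite $A$ if and only if $X$ is a Gaussian process or a Rasch panel.*

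*Proof.* If $\Delta_n(A)\to0$, then $P_A$ is a weak limit of GS tables. It satisfies (2) by Lemma 1 in Appendix B, so Theorem 1 applies.

Conversely, let $P_A=e^Q\mu$ with $\mu$ symmetric. Inside a fixed cube $[-K,K]^A$, the cell with score vector $x$ has probability $e^{Q(x)}\mu(\text{cell})(1+o(1))$, uniformly in $x$. Give these cells the weights $e^{Q(x)}\mu(\text{cell})$. Give all other cells the weights $\epsilon_ne^{Q(x)}$, where $\epsilon_n>0$ is so small that their total tends to zero. After normalization this is a GS table. Letting $n\to\infty$ and then $K\to\infty$ gives $\Delta_n(A)\to0$. ∎

## 4 Tables with a Fixed Number of Categories

For categorical variables, neither an infinite panel nor regularity is needed. Let $N$ be the number of distinct sums of four scores, with repetition allowed, and put
$$D=2N+2.$$
In general $N\le\binom{r+3}{4}$. For equally spaced scores, $D=8r-4$.

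**Theorem 2.** *Let $T\ge(r+2)D$. Suppose that $\pi_A$ satisfies the GS model for every $A\subset V$ with $|A|\ge T-3$. Then at least one of the following holds.*

(i) *The table $\pi$ satisfies the ELS model.*

(ii) *There are a quadratic $Q$ and positive numbers $\omega_y$, $y\in\mathcal U$, such that*
$$\pi(x)=e^{Q(x)}\prod_{t\in V}\omega_{x_t}\tag{4}$$
*for every cell $x$ in which all $r$ categories occur. All but at most $2D$ variables have at most $D$ non-zero interactions in $Q$.*

On the cells in (ii), the symmetric factor of the GS model has $\binom{T-1}{r-1}$ free values. In (4) these reduce to $r$, and what remains is a sparse graphical model. The following consequence applies to densely dependent responses.

**Corollary 2.** *Let $T\ge(r+2)D$. Suppose that every two variables are conditionally dependent given some configuration of the others that contains all categories. Then the GS model is reproducible if and only if the ELS model holds.*

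Indeed, in case (ii) some pair has zero interaction, and this pair is conditionally independent given every such configuration.

**Remark 1.** Corollary 2 covers every grouped normal distribution with positive partial correlations, for any cut points and scores. For each pair $s,t$, the density is $e^{cz_sz_t}$, with $c>0$, times a multivariate totally positive function of order two. This property of the second factor survives integration of the other coordinates over intervals (Karlin and Rinott, 1980). Hence all conditional local odds ratios exceed one. For such tables, the interaction parameters that were introduced to describe unequal correlations never give an exact fit in all margins unless they are redundant. By Corollary 1, they do so in the limit of fine categories.

**Remark 2.** The proof of Theorem 2 does not use the form of $h_t$. The theorem remains true with arbitrary main effects, in which case (i) becomes first-order quasi-symmetry.

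## 5 Role of $f$-divergence

We now turn to other divergences. Let $\tau_1,\tau_2,\tau_3$ be disjoint transpositions of the coordinates, and write $\tau_S=\prod_{j\in S}\tau_j$. Each monomial of degree at most two is fixed by at least one $\tau_j$. With $\rho=\pi/\pi^S$, model (1) therefore implies
$$\sum_{S\subset\{1,2,3\}}(-1)^{|S|}F\bigl(\rho(\tau_Sx)\bigr)=0.\tag{5}$$
This identity is the basis of the next theorem.

**Theorem 3.**

(a) *Let $X$ be a stationary, absolutely regular ($\beta$-mixing) panel that is not i.i.d. Suppose that its margins have positive continuous densities on $\mathbb R^A$. Then the GS$[f]$ model is reproducible if and only if $f$ gives the KL divergence and $X$ is Gaussian.*

(b) *Let $X$ take values in $\mathcal U$. Suppose that, for some $\epsilon>0$, we have $\Pr(X_t=y\mid X_A)\ge\epsilon$ for all $y\in\mathcal U$, finite $A$ and $t\notin A$. Suppose also that the GS$[f_\lambda]$ model is reproducible for some $\lambda\ne0$. Then exchanging $X_s$ and $X_t$ changes the law of $X$ by a total variation distance that tends to zero as $\min(s,t)\to\infty$. In particular, if $X$ is stationary, then it is exchangeable.*

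Thus the Pearsonian and Hellinger models cannot describe asymmetry that persists over time in such panels. The similarity among divergences observed for three-way tables does not extend to long panels.

## 6 Examples

**Example 1 (case (ii) occurs).** Every margin of a binary Markov chain with positive transition probabilities is a Markov chain, and so has the form (4). Now add a proportion of subjects who never change category. This alters the shape of each margin only on the constant cells, which the GS model leaves free. The model is therefore still reproducible. Thus (4) cannot be asserted for all cells, and Theorem 3(b) fails for $\lambda=0$.

**Example 2 (exceptional variables occur).** Let $r=2$, and let $X_2,\dots,X_T$ be conditionally i.i.d. given $X_1$, with a law that depends on $X_1$. Margins containing $X_1$ have the form (4), and the other margins are symmetric. Here $X_1$ interacts with all other variables.

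**Example 3 (Theorem 1 needs infinitely many variables).** Let $\phi$ be a normal density on $\mathbb R^T$ that violates the ELS model. Consider the operators
$$g\mapsto(\phi\circ\sigma)^{-1}\,\partial_t\{(\phi\circ\sigma)g\}$$
for all permutations $\sigma$ and all $t$. They have polynomial coefficients. Since the Weyl algebra is an Ore domain, they have a non-zero common right multiple $\mathcal D$.

Choose a smooth $\eta$ with compact support in $\{x_1<\dots<x_T\}$ and $\mathcal D\eta\ne0$, and put $g=\sum_\sigma(\mathcal D\eta)\circ\sigma$. Then $\int\phi g\,dx_t=0$ for every $t$. For small $\epsilon>0$, the density $\phi(1+\epsilon g)$ satisfies (2) and has normal proper margins. It is not normal, and it violates the ELS model.

**Example 4 (Theorem 3(b) does not give exact exchangeability).** Take independent binary variables with scores $0$ and $1$. Let the odds be $c\ne1$ for $X_1$ and $1$ for the others. On a margin $A$ containing $X_1$,
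$$\frac1{\rho(x)}=\bigl\{1+(c^{-1}-1)x_1\bigr\}\Bigl\{1+\frac{c-1}{|A|}\sum_{t\in A}x_t\Bigr\}.$$
This is a quadratic, so the GS$[f_{-1}]$ model is reproducible.

## 7 Conclusion

This study determined what the GS model says about a population when it is required to hold for every choice of occasions. For regular continuous panels, the population is Gaussian or of Rasch type. For tables with many variables, the ELS model holds or the table is essentially a sparse graphical model. Under the conditions of Theorem 3, other divergences cannot describe lasting asymmetry.

Several questions remain open. We do not know how far (R1) and (R2) can be weakened, or the smallest $T$ for which Theorem 2 holds. We have not classified the reproducible tables within case (ii). For general $f$, our result is limited to stationary absolutely regular panels.

## Appendix A Notation Summary

| Symbol | Definition |
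|---|---|
| $\mathcal U$ | Set of the $r$ scores |
| $\pi_A$, $P_A$ | Margin on $A$ of a table or panel |
| $h_t$, $\beta_{st}$ | Main effects and interactions of a quadratic |
| $\Lambda$ | Random probability measure describing a subject |
| $k(x)$ | Type of the cell $x$, that is, its vector of category counts |
| $U(k)$ | Total score $\sum_yk_yy$ of a type |
| $e_y$ | Type consisting of one response $y$ |
| $\Delta_d$ | Difference operator, $\Delta_dH(z)=H(z+d)-H(z)$ |

## Appendix B Proofs

### Proof of Theorem 1

We begin with two lemmas.

**Lemma 1.** *Suppose that $P_n\to P$ weakly on $\mathbb R^d$, that each $P_n$ satisfies (2), and that $P$ charges every non-empty open subset of $I^d$. Then $P$ satisfies (2).*

*Proof.* Choose the quadratic $Q_n$ of $P_n$ so that its average over permutations is zero. Suppose that $\|Q_n\|\to\infty$ along a subsequence, for some norm on the coefficients. We may assume that $Q_n/\|Q_n\|\to Q$, and this limit is not symmetric. Hence there are a permutation $\sigma$, a ball $O\subset I^d$ and $c>0$ such that $Q\circ\sigma-Q\ge2c$ on $O$. For large $n$,
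$$1\ge P_n(\sigma O)=\int_Oe^{Q_n\circ\sigma-Q_n}\,dP_n\ge e^{c\|Q_n\|}P_n(O).$$
This contradicts $\liminf P_n(O)\ge P(O)>0$.

A subsequence of $Q_n$ therefore converges. We can then pass to the limit in $\int(g\circ\sigma-g)e^{-Q_n}dP_n=0$ for continuous $g$ with compact support. ∎

**Lemma 2.** *Let $d_0=0,d_1,d_2,\dots$ be distinct numbers, and let $0\ne\epsilon_m\to0$. Suppose that the probability measures $\nu_m$ satisfy*
$$\int e^{\epsilon_md_iz}\nu_m(dz)=e^{\epsilon_m^2d_i^2/2},\qquad 0\le i\le m.$$
*Then $\nu_m$ converges weakly to $N(0,1)$.*

*Proof.* Let $\varphi_k(v)$ be $k!$ times the divided difference of $d\mapsto e^{vd}$ at $d_0,\dots,d_k$. By the mean value theorem, $\varphi_k(v)=v^ke^{v\eta}$ for some $\eta$ in the convex hull of these nodes. Thus $g_{k,m}(z)=\epsilon_m^{-k}\varphi_k(\epsilon_mz)$ tends to $z^k$ locally uniformly.

For $m\ge k$, the integral $\int g_{k,m}\,d\nu_m$ is $k!$ times the divided difference of $e^{\xi^2/2}$ at $\epsilon_md_0,\dots,\epsilon_md_k$. It therefore tends to the $k$th moment of $N(0,1)$.

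Fix an even $l>k$. Then $\varphi_l(v)>0$ for $v\ne0$, and
$$|\varphi_k(v)|\le C(1+|v|^{k-l})\varphi_l(v).$$
Near zero this follows from the mean value formula. Near $\pm\infty$ it holds because $\varphi_l$ is a combination of $e^{vd_0},\dots,e^{vd_l}$ with all coefficients non-zero. Consequently $|g_{k,m}(z)|\le C(|\epsilon_m|^{l-k}+|z|^{k-l})g_{l,m}(z)$, and
$$\limsup_m\int_{|z|>K}|g_{k,m}|\,d\nu_m\le C'K^{k-l}.$$
The case $k=0$ gives tightness. The other cases show that every limit point has the moments of $N(0,1)$, which determine it. ∎

We also use the following standard fact.

**(L)** Suppose that the Laplace transform of a positive measure equals the exponential of a quadratic on a set that accumulates in the interior of its convex hull. Then, by analyticity and uniqueness of Laplace transforms, the measure is a multiple of a possibly degenerate normal law.

*Sufficiency.* A regular Gaussian panel has non-singular margins, which satisfy (2). For a Rasch panel, $e^{-\sum_{t\in A}h_t(x_t)}P_A(dx)$ is a mixture of multiples of $\Lambda^{\otimes A}$, and so is symmetric.

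The rest of the proof establishes necessity.

**Step 1: an auxiliary exchangeable sequence.** By (R1), the margins of a given dimension form a relatively compact set. By (R2) and Lemma 1, every law in its closure charges all non-empty open subsets of $I^d$ and satisfies (2).

Fix a non-principal ultrafilter on $\mathbb N$. Define the law of $(X_A,Y_1,\dots,Y_m)$ as the iterated weak limit of the law of $(X_A,X_{t_1},\dots,X_{t_m})$. The limits are taken along the ultrafilter, first in $t_m$ and last in $t_1$. Deleting a coordinate commutes with these limits. We thus obtain a sequence $Y$ such that $(X,Y_{i_1},\dots,Y_{i_m})$ has the same law for all $i_1<\dots<i_m$.

Apply the Ryll-Nardzewski form of de Finetti's theorem (Kallenberg, 2005, Theorem 1.1) conditionally on $X$. It shows that the empirical measures of $Y$ converge almost surely to some $\Lambda$, and that the $Y_i$ are i.i.d. with law $\Lambda$ given $(X,\Lambda)$.

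The law of $(X_1,X_2,Y_1,Y_2)$ satisfies (2), so permutations preserve its null sets. By (R3), $\Pr(Y_1=Y_2)=0$. Hence $\Lambda$ is almost surely non-atomic.

**Step 2: a martingale identity.** Fix a finite non-empty set $A$. Put $W_m=(X_A,Y_1,\dots,Y_m)$ and $\mathcal F_m=\sigma(W_m)$, and let $U_m$ be the sum of the coordinates of $W_m$.

The law of $W_m$ is symmetric in the $Y_i$, and its support contains a cube. Hence its quadratic is also symmetric in the $Y_i$. After subtracting a fully symmetric quadratic, it has the form
$$Q_m(W_m)=q_m(X_A)+\ell_m(X_A)U_m,$$
where $q_m$ is a quadratic and $\ell_m$ is a linear form.

Fix $s\in A$. Let $a_m$ be the coefficient of $x_s$ in $\ell_m$, and let $c_m$ be the coefficient of $x_s^2$ in $q_m$. Put $d_0=0$ and $d_i=Y_i-X_s$. These numbers are almost surely distinct.

For $m\ge i$, exchanging $X_s$ and $Y_i$ multiplies the law of $W_m$ by the density
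$$\exp\bigl[d_i\{\partial_sq_m(X_A)+a_mU_m\}+c_md_i^2\bigr].$$
These densities form a martingale in $m$. Let $\kappa_m=\mathrm E[\Lambda\mid\mathcal F_m]$ be the conditional law of $Y_{m+1}$. The martingale property reads
$$\int e^{a_{m+1}d_iz}\kappa_m(dz)=\exp\{G_md_i+(c_m-c_{m+1})d_i^2\},\qquad 0\le i\le m,\tag{B.1}$$
where
$$G_m=\partial_s(q_m-q_{m+1})(X_A)+(a_m-a_{m+1})U_m.$$

**Step 3: monotonicity of $a_m$.** We claim that
$$a_{m+1}(a_m-a_{m+1})\ge0,\qquad m\ge2.\tag{B.2}$$
Put $g(y)=e^{a_{m+1}d_1y}$. By (B.1),
$$\mathrm E[g(Y_{m+1})\mid\mathcal F_m]=\chi(Y_m),\qquad\chi(y)=Ce^{(a_m-a_{m+1})d_1y},$$
where $C>0$ is $\mathcal F_{m-1}$-measurable. Write $\mathrm E'$ for expectation given $\mathcal F_{m-1}$. Then
$$\mathrm E'[g(Y_m)\chi(Y_m)]=\mathrm E'\Bigl(\int g\,d\Lambda\Bigr)^2\ge\Bigl(\mathrm E'\int g\,d\Lambda\Bigr)^2=\mathrm E'g(Y_m)\;\mathrm E'\chi(Y_m).$$
The left side equals $C\,\mathrm E'e^{a_md_1Y_m}$, which is finite by (B.1) at $m-1$.

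If (B.2) failed, $g$ and $\chi$ would be strictly monotone in opposite directions. The conditional law of $Y_m$ is non-atomic, so their covariance would be negative. This proves (B.2).

By (B.2), $a_{m+1}\ne0$ implies $a_m/a_{m+1}\ge1$. Thus every set $A$ is of one of two kinds.

- *First kind:* $\ell_m=0$ for all large $m$.
- *Second kind:* for some $s\in A$, the numbers $a_m$, $m\ge2$, are non-zero, have one sign, and are non-increasing in absolute value.

**Step 4: sets of the first kind.** Suppose that $\ell_m=0$ for all $m\ge m_0\ge1$. Integrating out $Y_{m_0+1},\dots,Y_m$ shows that both $q_m$ and $q_{m_0}$ serve in (2) for $W_{m_0}$. Their difference is therefore symmetric in all coordinates of $W_{m_0}$. It does not involve $Y_1$, so it is constant.

Write $q_A=q_{m_0}$. The law of $(X_A,Y)$ weighted by $e^{-q_A(X_A)}$ is then invariant under exchanging $X_A$ with $(Y_1,\dots,Y_{|A|})$. This exchange does not alter $\Lambda$. Hence, almost surely,
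$$e^{-q_A(x)}\Pr(X_A\in dx\mid\Lambda)\,\Lambda^{\otimes A}(dy)$$
is symmetric in $x$ and $y$. It follows that
$$\Pr(X_A\in dx\mid\Lambda)\propto e^{q_A(x)}\Lambda^{\otimes A}(dx).\tag{B.3}$$

**Step 5: the case in which all sets are of the first kind.** If no $q_A$ has a non-zero interaction, then (B.3) says that $X$ is a Rasch panel.

Otherwise, some $q_A$ has $\beta_{st}\ne0$. Put $L(x)=\sum_{v\ne t}\beta_{vt}x_v$. Comparing (B.3) for $A$ and for $A\setminus\{t\}$ gives
$$\int e^{h_t(y)+yL(x)}\Lambda(dy)=C(\Lambda)e^{R(x)}$$
for $\Lambda^{\otimes A\setminus\{t\}}$-almost every $x$, where $R$ is a non-random quadratic.

By Fubini's theorem, we can fix the other coordinates so that this holds for uncountably many $x_s$. By (L), $e^{h_t}\Lambda$ is a multiple of a normal law, which is non-degenerate because $\Lambda$ is non-atomic. The identity then holds for all $x$, and so $R$ and $L$ determine the mean and variance of this law. Therefore $\Lambda$ is a non-random normal law. By (B.3), $X$ is Gaussian.

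**Step 6: a set of the second kind makes $\Lambda$ normal.** Suppose now that $A$ is of the second kind, and put $a=\lim a_m$. Let $K_m$ and $K$ be the cumulant generating functions of $\kappa_m$ and $\Lambda$. For $m\ge2$, (B.1) states that
$$K_m(\xi)=\mu_m\xi+\tfrac12v_m\xi^2\quad\text{at }\xi=a_{m+1}d_i,\quad0\le i\le m.\tag{B.4}$$
Here $\mu_m=G_m/a_{m+1}$ is an affine function of $(X_A,U_m)$, and $v_m=2(c_m-c_{m+1})/a_{m+1}^2$ is non-random. Strict convexity of $K_m$ gives $v_m>0$.

By martingale convergence, $\kappa_m\to\Lambda$ weakly, almost surely. Fix $i\ge1$ and put $\xi^*=a_{i+1}d_i$. By (B.1), the variable $\int e^{\xi^*z}\Lambda(dz)$ has a finite conditional mean given $\mathcal F_i$. A second use of martingale convergence gives
$$\int e^{\xi^*z}\kappa_m(dz)\to\int e^{\xi^*z}\Lambda(dz)<\infty.$$
Thus $e^{\xi^*z}$ is uniformly integrable under the $\kappa_m$. By Step 3, $a_{m+1}d_i$ lies between $0$ and $\xi^*$ for $m\ge i$, so $e^{a_{m+1}d_iz}\le1+e^{\xi^*z}$. Consequently
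$$K_m(a_{m+1}d_i)\to K(ad_i)<\infty.\tag{B.5}$$

Suppose that $a\ne0$. Then (B.4) and (B.5) for $i=1,2$ show that $\mu_m$ and $v_m$ converge. Hence $K$ agrees with the limiting quadratic at every $ad_i$. The $Y_i$ are dense in the support of $\Lambda$, which has no isolated points. By (L), $\Lambda$ is normal with variance $\lim v_m$.

Suppose that $a=0$. Then (B.4) and (B.5) for $i=1,2$ show that $\epsilon_m=a_{m+1}\sqrt{v_m}\to0$. Lemma 2 applies to the image of $\kappa_m$ under $z\mapsto(z-\mu_m)/\sqrt{v_m}$, so this image tends to $N(0,1)$. Since $\kappa_m\to\Lambda$ and $\Lambda$ is non-degenerate, the convergence of types theorem shows that $\Lambda$ is normal with variance $\lim v_m$.

In both cases, $\Lambda=N(\Theta,v)$ with $\Theta$ random and $v>0$ non-random.

**Step 7: the panel is Gaussian.** Let $m\ge2$, and let $\bar Y_m$ be the mean of $Y_1,\dots,Y_m$. The normal residuals $(Y_i-\bar Y_m)_{i\le m}$ are independent of $(X,\Theta,\bar Y_m,Y_{m+1})$. Hence $\kappa_m$, like $\mu_m$, is a function of $(X_A,\bar Y_m)$. Given these variables, $d_1$ has a non-degenerate normal law. So (B.4) with $i=1$ holds at Lebesgue-almost every $\xi$, and
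$$\kappa_m=N(\mu_m,v_m).$$

Let $P'$ be the law of $W_2$, and put $n=|A|+2$. The joint law of $W_2$ and $(Y_3,\dots,Y_{n+2})$ is then $e^{R(w,w')}P'(dw)\,dw'$ for a quadratic $R$. Applying (2) to the exchange of the blocks $w$ and $w'$ gives
$$P'(dw)\,dw'=e^{\tilde R(w,w')}\,dw\,P'(dw')$$
for another quadratic $\tilde R$. Thus $P'$ has a density $p$, and $p(w)=e^{\tilde R(w,w')}p(w')$ almost everywhere. Fixing $w'$ shows that $P'$ is normal. Since $\mu_m$ is affine, every $W_m$ is normal. Hence $\Theta=\lim\bar Y_m$ is normal or constant.

This proves that $X_A$ is normal for every set of the second kind. For a set of the first kind, (B.3) shows that $X_A$ given $\Theta$ is normal, with non-random covariance matrix and with mean affine in $\Theta$. So $X_A$ is again normal. ∎

### Proof of Theorem 2

We repeatedly use the following classical fact. A non-zero real exponential sum $\sum_jc_je^{y_jz}$ with at most $n$ distinct exponents has at most $n-1$ real zeros. In particular, a square matrix $(e^{z_iy_j})$ with distinct $z_i$ and distinct $y_j$ is non-singular.

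A *representation* of $\pi_A$ is a pair $(Q,\Psi)$ with $\pi_A(x)=e^{Q(x)}\Psi(k(x))$. For $t\in A$ and a type $k$ of size $|A|-1$, define the following vectors in $\mathbb R^{\mathcal U}$:
$$\theta(k)=\bigl(\Psi(k+e_y)\bigr)_y,\qquad w_z=\bigl(e^{h_t(y)+yz}\bigr)_y.$$
Any $r$ of the vectors $w_z$ form a basis.

Put $L(x)=\sum_{s\ne t}\beta_{st}x_s$, and let $Q^{-t}$ consist of the terms of $Q$ that do not involve $x_t$. Summing over $x_t$ gives $\pi_{A\setminus\{t\}}(x)=e^{Q^{-t}(x)}\langle\theta(k(x)),w_{L(x)}\rangle$. If this margin satisfies the GS model, then
$$\langle\theta(k(x)),w_{L(x)}\rangle=e^{R(x)}\Psi'(k(x))\tag{B.6}$$
for a quadratic $R$ and a positive function $\Psi'$.

**Lemma 3.** *Under (B.6), all but at most $D$ of the numbers $\beta_{st}$, $s\ne t$, are equal.*

*Proof.* Suppose that there are $N+2$ disjoint pairs $(s_j,s_j')$ with $\beta_{s_jt}>\beta_{s_j't}$. Give each pair the values $(u_1,u_2)$ or $(u_2,u_1)$, according as $\epsilon_j=0$ or $1$, and fix the other coordinates. The type $k$ does not depend on $\epsilon$. Moreover, $L=z_0+\sum_j\epsilon_jd_j$ with all $d_j>0$, and $R$ has degree at most two in $\epsilon$.

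Put $M(z)=\langle\theta(k),w_z\rangle$. By (B.6), the function $\Delta_{d_1}\Delta_{d_2}\Delta_{d_3}\log M$ vanishes at the $N$ distinct points $z_0+\sum_{i=4}^jd_i$, $j=3,\dots,N+2$. Its zeros are those of a difference of two products, each of four translates of $M$. This difference is an exponential sum with at most $N$ exponents, so it vanishes identically.

Thus $\Delta_{d_1}\Delta_{d_2}\log M$ is periodic. It is positive because $\log M$ is strictly convex. It tends to zero as $z\to\infty$ because $\log M(z)-u_rz$ converges. These three properties are contradictory.

A maximal family of disjoint pairs with unequal coefficients therefore covers at most $2N+2=D$ indices. The remaining coefficients are equal. ∎

**Step 1: sparsity.** Take a representation of $\pi$, and let $b_t$ be the common value that Lemma 3 gives for $t$. If $b_s\ne b_t$, then $\beta_{st}$ is exceptional for $s$ or for $t$. There are therefore at most $TD$ such pairs. If $j$ of the $b_t$ differ from their most frequent value, there are at least $Tj/2$ such pairs. Hence $j\le2D$.

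Subtracting a constant from all interactions, we may assume that the most frequent value is zero. Call $s$ a *hub* if $b_s\ne0$. Call two indices *neighbors* if their interaction is non-zero. There are at most $2D$ hubs, and every other index has at most $D$ neighbors.

Call an index *light* if it has between $1$ and $D$ neighbors. A hub $s$ has interaction $b_s$ with at least $T-3D\ge2$ non-hubs, and these are light. So either all interactions vanish and (i) holds, or there is a light index. Assume the latter.

**Step 2: deleting a light index.** Let $|A|\ge T-2$, and let $t$ be light in a representation of $\pi_A$, with neighbor set $J$. The left side of (B.6) depends only on $k(x)$ and $x_J$. We may therefore average $R$ over permutations of the coordinates outside $J$. Sums over those coordinates can be expressed through $k(x)$ and $x_J$. Absorbing functions of $k$ into $\Psi'$, we obtain
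$$\langle\theta(k),w_{L(x_J)}\rangle=\Psi'(k)\exp\{q(x_J)+U(k)\ell(x_J)\},\tag{B.7}$$
where $q$ is a quadratic and $\ell$ is a linear form. This holds whenever some cell of type $k$ has the values $x_J$ on $J$. The pair
$$\Bigl(Q^{-t}+q(x_J)+\ell(x_J)\sum_vx_v,\ \Psi'\Bigr)\tag{B.8}$$
is a representation of $\pi_{A\setminus\{t\}}$.

Let $\mathcal K_A$ be the set of types of size $|A|-1$ in which every count is at least $D$. For these types, (B.7) holds for all $x_J$. Put $n=|A|-1-rD$, so that $n\ge2D-3\ge2r$. Dividing the $n$ surplus responses between $u_1$ and $u_r$ shows that $U$ takes more than $2r$ values on $\mathcal K_A$. Two of them differ by $n(u_r-u_1)$.

Call $\Psi$ *flat* if the vectors $\theta(k)$, $k\in\mathcal K_A$, are all proportional.

**Lemma 4.** *In the setting of Step 2, suppose that $\Psi$ is not flat. Then $t$ has exactly one neighbor $s$. Write $\beta=\beta_{st}$, $\ell(x_s)=\delta x_s$ and $p_x=e^{q(x)}$. Then*
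$$\langle\theta(k),w_{\beta x}\rangle=\Psi'(k)\,p_x\,e^{\delta xU(k)},\qquad x\in\mathcal U,\ k\in\mathcal K_A,\tag{B.9}$$
*and $0<|\delta|\le|\beta|/3$. For a vector $w=\sum_xc_xw_{\beta x}$, define $\mathcal E(w)=\{\delta x:c_x\ne0\}$. Then the following hold.*

(a) *If $\langle\theta(k),w\rangle=Ce^{\zeta U(k)}\langle\theta(k),w'\rangle$ on $\mathcal K_A$ with $C\ne0$, then $\mathcal E(w)=\mathcal E(w')+\zeta$.*

(b) *If $z\notin\beta\mathcal U$, then $\mathcal E(w_z)=\delta\mathcal U$.*

(c) *Suppose that $|A|\ge T-1$, and let $\theta'$ be formed from $\Psi'$. For $j\in\mathcal K_{A\setminus\{t\}}$ and $x,x'\in\mathcal U$,*
$$p_xe^{\delta xU(j)}\langle\theta'(j),w_{\beta x'+\delta x}\rangle=p_{x'}e^{\delta x'U(j)}\langle\theta'(j),w_{\beta x+\delta x'}\rangle.\tag{B.10}$$
*In particular, $\Psi'$ is not flat.*

*Proof.* Choose a neighbor $s$, and fix the values of any other neighbors. As $x_s=x$ varies, $L$ takes the values $z_x=z_0+\beta x$. By (B.7),
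$$\langle\theta(k),w_{z_x}\rangle=c(k)\,p_x\,e^{\delta xU(k)},$$
where $c(k)>0$, $p_x>0$, and $\delta$ is the coefficient of $x_s$ in $\ell$. The vectors $w_{z_x}$ form a basis, so $\delta=0$ would make $\Psi$ flat. Hence $\delta\ne0$.

Define $\mathcal E$ with respect to this basis. Then $\langle\theta(k),w\rangle/c(k)$ is an exponential sum in $U(k)$ whose set of exponents is $\mathcal E(w)$. The relation in (a) equates two such sums, with at most $2r$ exponents in total, at more than $2r$ points. So they coincide, and (a) follows. If $z$ is not one of the $z_x$, then all coordinates of $w_z$ in the basis are non-zero, because any $r$ of these vectors are independent. This gives (b).

If $t$ had a second neighbor, changing its value would translate the set $\{z_x\}$. Then $L$ would take a value $z$ outside this set. By (B.7), property (a) would apply to $w_z$ and $w_{z_{u_1}}$. By (b), a set of $r$ points would then be a translate of a single point. Hence $J=\{s\}$ and $z_0=0$, which gives (B.9).

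The derivative of $\log\langle\theta(k),w_z\rangle$ in $z$ lies in $[u_1,u_r]$. The logarithm of the ratio of (B.9) at $x=u_2$ and $x=u_1$ thus lies in a fixed interval of length $|\beta|(u_2-u_1)(u_r-u_1)$. It also equals a constant plus $\delta(u_2-u_1)U(k)$. Therefore $n|\delta|\le|\beta|$, and $n\ge3$.

For (c), consider
$$\sum_{y,y'}\Psi(j+e_y+e_{y'})\,e^{h_t(y)+\beta xy}\,e^{h_t(y')+\beta x'y'}.$$
Summing over $y$ first and using (B.9) with $k=j+e_{y'}$ gives the left side of (B.10). Summing over $y'$ first gives the right side. Since $\delta\ne0$ and $U$ is not constant on $\mathcal K_{A\setminus\{t\}}$, the function $\Psi'$ is not flat. ∎

**Step 3: the representation of $\pi$ is flat.** Suppose that it is not. We first find a non-flat representation of some $\pi_A$, with $|A|\ge T-1$, in which two light indices $t,t'$ have the same interaction $\beta\ne0$ with an index $s$.

If there is a hub, take $A=V$ and use Step 1. If there is no hub, Lemma 4 shows that every index has at most one neighbor. Take neighbors $s$ and $t_0$, and delete $t_0$. In the representation (B.8), every index other than $s$ has the same non-zero interaction with $s$ and has at most two neighbors. This representation is not flat, by Lemma 4(c). So $A=V\setminus\{t_0\}$ serves.

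By Lemma 4, $s$ is the only neighbor of $t$ and of $t'$. Let $w_z$, $\delta$ and $\mathcal E$ refer to $t$. Let $w'_z$ and $\delta'$ refer to $t'$.

By (B.9) for $t'$ and Lemma 4(a), we have $\mathcal E(w'_{\beta x})=\mathcal S+\delta'x$ for a fixed non-empty set $\mathcal S$. The union of these sets has at least $|\mathcal S|+r-1$ elements and lies in $\delta\mathcal U$. Hence $|\mathcal S|=1$. So $w'_{\beta x}$ is proportional to $w_{\beta\sigma(x)}$ for a permutation $\sigma$ of $\mathcal U$. Taking logarithms and averaging over $x$ shows that $h_{t'}-h_t$ is constant on $\mathcal U$. We may thus identify $w'_z$ with $w_z$.

Now delete $t$. In the representation (B.8), the function $h_{t'}$ is unchanged. The only neighbor of $t'$ is $s$, with interaction $\beta'=\beta+\delta$, and
$$0<|\delta/\beta'|\le\tfrac12.$$
This representation is not flat, so Lemma 4 applies to $t'$ in $A\setminus\{t\}$. Denote the resulting exponent sets by $\mathcal E'$.

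Choose distinct scores $x,x'$ at minimal distance. Then
$$\beta x'+\delta x=\beta'\Bigl\{x'+\frac{\delta}{\beta'}(x-x')\Bigr\}\notin\beta'\mathcal U,$$
and likewise $\beta x+\delta x'\notin\beta'\mathcal U$. By Lemma 4(b),
$$\mathcal E'(w_{\beta x'+\delta x})=\mathcal E'(w_{\beta x+\delta x'}).$$
By (B.10) and Lemma 4(a), these two sets differ by the translation $\delta(x'-x)\ne0$. This is impossible for a finite non-empty set.

**Step 4: the product form.** By Step 3, the vectors $\theta(k)$, $k\in\mathcal K_V$, are all proportional to one positive vector $\omega$. Take a light index $t$ with a neighbor $s$. The ratio of (B.7) at two values of $x_J$ then does not depend on $k\in\mathcal K_V$. Hence $\ell=0$, and
$$\langle\omega,w_{L(x_J)}\rangle=Ce^{q(x_J)}\quad\text{for all }x_J.$$

Let $k$ be any type of size $T-1$ in which every category occurs. Some category has count at least $D$. Assign it to the indices in $J\setminus\{s\}$. Every value of $x_s$ is then compatible with $k$. By (B.7), the vectors $\theta(k)$ and $\Psi'(k)\omega/C$ have the same inner products with a basis, so they are equal.

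Thus $\Psi(m)/\prod_y\omega_y^{m_y}$ takes the same value at $m=k+e_y$ and at $m=k+e_{y'}$. Such moves connect all types of size $T$ in which every category occurs. Rescaling $\omega$ gives (4), and the statement about interactions was proved in Step 1. ∎

### Proof of Theorem 3

**(a)** Sufficiency is immediate, so suppose that the GS$[f]$ model is reproducible. An exchangeable ergodic sequence is i.i.d., so $X$ is not exchangeable. Hence there are $k$ and a transposition $\tau$ such that the density $p$ of $(X_1,\dots,X_k)$ satisfies
$$d(w):=\log\{p(\tau w)/p(w)\}\not\equiv0.$$
The function $d$ is continuous and changes sign under $\tau$. Its range therefore contains an interval $(-c,c)$.

Take $m\ge4$ blocks of $k$ consecutive variables, and let the gaps between them tend to infinity. By absolute regularity, their joint density converges to $p_m=p^{\otimes m}$ in $L^1$, and almost everywhere along a subsequence. Thus (5) holds for $\rho_m=p_m/p_m^S$ almost everywhere, and by continuity everywhere. Put $H(z)=F(e^z)$, and let $\tau_j$ act as $\tau$ on the $j$th block. Then
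$$\bigl(\Delta_{d(w_1)}\Delta_{d(w_2)}\Delta_{d(w_3)}H\bigr)\bigl(\log\rho_m(w_1,\dots,w_m)\bigr)=0.\tag{B.11}$$

Under $p_m$, the variables $\operatorname{sgn}d(w_j)$ are i.i.d. with negative mean. Under $p_m^S$, they are uncorrelated with mean zero. The two laws are therefore asymptotically singular. So $\rho_m\to\infty$ in $p_m$-probability, and $\rho_m\to0$ in $p_m^S$-probability.

Let $O\subset\mathbb R^{3k}$ be a ball. The event $(w_1,w_2,w_3)\in O$ has probability bounded away from zero under both laws. For $p_m^S$, this is because the law of the first three blocks is a mixture of positive densities from a finite family that does not depend on $m$.

Given $z\in\mathbb R$, it follows that for large $m$ the continuous function $\log\rho_m$ takes values on both sides of $z$ on the connected set $O\times\mathbb R^{k(m-3)}$. Hence it takes the value $z$. Shrinking $O$ in (B.11) gives
$$\Delta_{d_1}\Delta_{d_2}\Delta_{d_3}H\equiv0,\qquad|d_1|,|d_2|,|d_3|<c.$$
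Every mollification of $H$ thus has zero third derivative, so $H$ is a quadratic. Since $H$ is increasing on $\mathbb R$, it is affine. The normalization of $f$ then gives $F=\log$.

It remains to apply Theorem 1. Conditions (R1) and (R3) are clear. Any sequence of index sets of a fixed size has a subsequence in which each gap is constant or tends to infinity. Along it, the margins converge to a product of positive densities, which gives (R2).

By mixing, the measure $\Lambda$ constructed in the proof of Theorem 1 is the non-random law of $X_1$. The Rasch alternative would thus make $X$ i.i.d. Therefore $X$ is Gaussian.

**(b)** Let $\sigma$ be a product of at most three disjoint transpositions. The ratios $\pi_{\{1,\dots,T\}}(\sigma x)/\pi_{\{1,\dots,T\}}(x)$ form, for large $T$, a martingale with values in $[\epsilon^6,\epsilon^{-6}]$. Its limit $R_\sigma$ is the density of the law of $\sigma X$ with respect to that of $X$. For disjoint $\sigma$ and $\tau$, we have $R_{\sigma\tau}=R_\tau\cdot(R_\sigma\circ\tau)$.

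Suppose that the conclusion fails. Then there are disjoint transpositions $\tau_n$, moving indices that tend to infinity, such that the bounded functions $g_n=1-R_{\tau_n}^\lambda$ satisfy $\inf_n\mathrm E|g_n|>0$. Passing to a subsequence, we may assume that $|g_n|$ converges weakly in $L^2$ to a bounded $g\ge0$ with $\mathrm Eg>0$.

For distinct $i$ and $j$, put $g_{ij}=g_i-R_{\tau_j}^\lambda\,(g_i\circ\tau_j)$. Identity (5) passes to the limit in $T$ and becomes
$$g_{ij}=R_{\tau_n}^\lambda\,(g_{ij}\circ\tau_n),\qquad n\ne i,j.$$
Every bounded measurable $\psi$ satisfies $\psi\circ\tau_n\to\psi$ in $L^1$. This follows by approximating $\psi$ with functions of finitely many coordinates, since the $R_{\tau_n}$ are uniformly bounded. Therefore, in $L^1$,
$$g_{ij}g_n\to0\quad(n\to\infty),\qquad g_{ij}-g_ig_j\to0\quad(j\to\infty).$$
The first limit gives $\mathrm E[|g_{ij}|g]=0$. Letting $j\to\infty$ gives $\mathrm E[|g_i|g^2]=0$. Letting $i\to\infty$ then gives $\mathrm Eg^3=0$, a contradiction.

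If $X$ is stationary, shifting a fixed margin to infinity shows that it is invariant under every transposition. ∎
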